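\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\x}{\mathbf{x}}
\newcommand{\bb}[1]{\mathbf{#1}}
\newcommand{\rd}{\rho^{\mathrm d}}
\newcommand{\Vd}{\mathbf{V}^{\mathrm d}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\dist}{\operatorname{dist}}

\title{\LARGE\bf The price of limited sensing in high-dimensional density control with static local feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how accurately a swarm can hold a stationary density on a periodic domain when its agents have bounded speed, read the density within a radius $\Delta$ and up to an error $\delta$, and suffer a bounded velocity perturbation. We consider all static local laws, possibly discontinuous, that admit the target as an equilibrium and whose response to a constant reading obeys a fixed Lipschitz bound in position. In dimension $d\geq2$, for any fixed positive perturbation bound, every such law can be driven to a permanent error of order $\min\{1,\delta/\Delta\}$. This holds for the continuum model and for its finite-volume discretization with a fine mesh size $h\leq\Delta$. On the mesh, given enough control authority, this order is attained in time-averaged Wasserstein distance if $\Delta=h$ or if $\delta/h^{d+1}$ is small. The ring behaves differently: if $\delta\log(1/h)$ is small, a nearest-neighbor law achieves order $\delta$. The lower bound rests on a convex integration theorem for scalar conservation laws whose spatial estimates depend on the flux only through its supremum.
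\end{abstract}

\section{Introduction}
Continuification control regulates a large group of agents by designing a feedback for their density and sampling the resulting velocity field at their positions \cite{nikitin,ring}. Its robustness was analyzed on the ring in \cite{ringrobust}, and in higher dimensions by Maffettone, di Bernardo and Porfiri \cite{source}. They show that truncating the interaction kernel at a sensing radius $\Delta$ preserves semiglobal stability, and that a bounded velocity perturbation with bounded divergence causes a bounded error. A large gain overcomes both effects, and the dimension plays no role in the conclusions.

Three idealizations remain in that analysis. The density is known exactly, the speed is unlimited, and the velocity comes from a Poisson problem on the whole domain, so that it still depends on distant agents. Here we remove all three and ask what the \emph{best} law with sensing radius $\Delta$ can achieve when the density is read with an error $\delta$. We work at the macroscopic level, with the static local laws of Definition~\ref{def:law}. For a uniform target, these include every bounded, memoryless, time- and translation-invariant law of range $\Delta$. The answer depends on the dimension.
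\begin{itemize}
\item[($i$)] If $d\geq2$, every such law can be driven to a permanent error of at least $c\min\{1,\delta/\Delta\}$. The constant depends on the speed and perturbation bounds, but not on the law.
\item[($ii$)] On a fine mesh of size $h$, and with enough control authority, a screened and saturated Poisson law attains this order on time average, provided that $\Delta=h$ or $\delta\leq ch^{d+1}$.
\item[($iii$)] On the same mesh model with $d=1$, a nearest-neighbor law has Wasserstein error $O(\delta)$, provided that $\delta\log(1/h)\leq c$.
\end{itemize}
Thus, within this class, a small error $\varepsilon$ requires a sensing radius of order at least $\delta/\varepsilon$ in the plane and in space, whatever the gain or the nonlinearity. There is no such requirement on the ring.

Quantifying the effect of density estimation errors is among the open challenges listed in \cite{review}. Input-to-state stability estimates are available for specific laws \cite{zheng,pascual}, and communication can replace global sensing \cite{dilorenzo}. The limitations of local feedback that we know of concern narrower classes: linear controllers on lattices \cite{bamieh,tegling}, where higher dimension helps, and monotone rules in a stochastic allocation model \cite{okechukwu}. Closest to our question, Emerick, Chhatoi and Bamieh \cite{emerick} derive limitations of pointwise density controllers by linearization. Result ($i$) covers laws of positive range with no regularity in the reading, for which no linearization is available.

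The proof of ($i$) follows the general strategy of convex integration \cite{gromov}. Its uniformity comes from a recursion of bounded depth, in the spirit of factorization forests \cite{simon}. The law and the argument for ($iii$) are adapted from gradient clock synchronization \cite{llw,kllo}; only their application to densities is ours.

Section~\ref{sec:prel} fixes notation, and Section~\ref{sec:model} states the problem. Section~\ref{sec:flex} contains the main construction, from which Section~\ref{sec:lower} derives the lower bound. The matching control laws are given in Section~\ref{sec:upper}.

\section{Mathematical preliminaries}\label{sec:prel}
Let $\Omega=[-\pi,\pi]^d$ with periodic boundary conditions. We write $|\cdot|$ and $|\cdot|_\infty$ for the Euclidean and maximum norms, $\bb e_i$ for the coordinate vectors, $*$ for periodic convolution, $u^\pm=\max\{\pm u,0\}$, and $\clip(u)=\min\{1,u^+\}$.

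\begin{definition}[Wasserstein norm]
For a function $e$ with zero mean on $\Omega$,
\begin{equation}
\|e\|_{\mathcal W}:=\sup\Big\{\int_\Omega e\phi\dd\x:\ \phi\text{ is $1$-Lipschitz}\Big\}.
\end{equation}
\end{definition}
For a difference of two densities, this is their $1$-Wasserstein distance. Since $\|e\|_{\mathcal W}\leq C_d\|e\|_1$, lower bounds in this norm also hold in the $L^2$-norm used in \cite{source}.

\begin{lemma}[Level sets \cite{evans}]\label{lem:level}
The first derivatives of a locally Lipschitz function vanish almost everywhere on each of its level sets.
\end{lemma}

A \emph{mesh} divides $\Omega$ into cubic cells of side $h$. A face $\sigma$, with center $\x_\sigma$, separates two cells $a$ and $b=a+h\bb e_i$, and $(\nabla_hu)_\sigma=(u_b-u_a)/h$. Norms and inner products give weight $h^d$ to each cell or face. The divergence $\nabla_h\cdot$ is minus the adjoint of $\nabla_h$, and $\nabla_h^2=\nabla_h\cdot\nabla_h$. Cell values are identified with piecewise constant functions. Summing differences along coordinate paths gives the following standard estimate.

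\begin{lemma}[Discrete Poincar\'e inequality]\label{lem:poincare}
If $u$ has zero mean, then $\|u\|_p\leq C_d\|\nabla_hu\|_p$ for $p=1,2$.
\end{lemma}

\section{Model and Problem Statement}\label{sec:model}
The target $\rd$ is smooth, positive and stationary, with minimum $\rho_-$ and maximum $\rho_+$. The interaction kernel $\bb f$ is bounded and periodic. As in \cite{source}, the density obeys
\begin{equation}\label{eq:pde}
\rho_t+\nabla\cdot[\rho(\bb V+\bb U+\bb W)]=0,\qquad \bb V=\bb f*\rho,
\end{equation}
where $\bb U$ is the control and $\bb W$ is a measurable perturbation with $|\bb W|_\infty\leq\bar W$. We set $e=\rd-\rho$ and $\Vd=\bb f*\rd$.

Let $0<\delta\leq1$ and $0<\Delta\leq\pi$. A \emph{reading} at $(\x,t)$ is a function $\hat e$ on the ball $|\bb z|\leq\Delta$ such that
\begin{equation}
|\hat e(\bb z)-e(\x+\bb z,t)|\leq\delta\quad\text{for all }|\bb z|\leq\Delta.
\end{equation}

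\begin{definition}[Static local law]\label{def:law}
A static local law is a map $\mathcal K(\x,\hat e)\in\mathbb R^d$ with $|\mathcal K|_\infty\leq\bar U$. Its response $\bb F(\x,s)$ to the constant reading $\hat e\equiv s$ must satisfy:
\begin{itemize}
\item[(A1)] $\bb F(\cdot,s)$ is $L$-Lipschitz for every $s$;
\item[(A2)] $\nabla\cdot[\rd(\Vd+\bb F(\cdot,0))]=0$.
\end{itemize}
\end{definition}

Assumption (A2) says that the target is an equilibrium in nominal conditions. Assumption (A1) excludes laws that rely on finely resolved absolute position. Both are automatic if $\rd$ is uniform and $\mathcal K$ does not depend on $\x$. Nothing is assumed about the dependence on $\hat e$.

Agents at the same location may have different, rapidly varying sensor errors, and the macroscopic control is their average command. We therefore close the loop by
\begin{equation}\label{eq:loop}
\bb U(\x,t)\in\overline{\mathrm{co}}\,\{\mathcal K(\x,\hat e):\hat e\text{ is a reading at }(\x,t)\}.
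\end{equation}
A \emph{trajectory} is a nonnegative distributional solution of \eqref{eq:pde} and \eqref{eq:loop} that starts at the target, $\rho(\cdot,0)=\rd$.

\subsection{Finite-volume model}
An arbitrary law need not make \eqref{eq:pde} well posed, so we also use its upwind discretization with $h\leq\Delta$. Let $\rd_a$ be the cell averages of $\rd$, and let $e_a=\rd_a-\rho_a$. The dynamics is
\begin{equation}\label{eq:mesh}
\dot e=\nabla_h\cdot j,\quad j_\sigma=\rho_av_\sigma^+-\rho_bv_\sigma^-,\quad e(0)=0,
\end{equation}
where $v_\sigma=V_\sigma+U_\sigma+W_\sigma$, $V_\sigma=(f_i*\rho)(\x_\sigma)$ and $|W_\sigma|\leq\bar W$. It preserves mass and nonnegativity.

A reading at $\sigma$ gives $e$, up to $\delta$, on the cells centered within distance $\Delta$ of $\x_\sigma$. A static local law maps it to a number in $[-\bar U,\bar U]$. For the constant reading $s$, this number must be $F_i(\x_\sigma,s)$, where $|\bb F|_\infty\leq\bar U$ and $\bb F$ satisfies (A1)--(A2). The input $U_\sigma$ is selected as in \eqref{eq:loop}. For a Borel law, trajectories exist for every measurable $W$, because averaging over uniformly distributed sensor errors gives an input that is Lipschitz in $e$.

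\subsection{Problem statement}
We seek lower bounds on the error that hold for all static local laws, in both models. On the mesh, we also seek the order of the minimax error
\begin{equation}\label{eq:minimax}
\mathcal E_h(\delta,\Delta)=\inf_{\mathcal K}\ \sup\ \limsup_{T\to\infty}\frac1T\int_0^T\|e\|_{\mathcal W}\dd t,
\end{equation}
where the supremum is over trajectories.

Outside Section~\ref{sec:flex}, the positive constants $c$, $C$ and $h_0$ depend only on $d,\rd,\bb f$ and the fixed bounds $\bar U,\bar W,L>0$. They never depend on $\delta$, $\Delta$, $h$ or the law.

\section{Perturbed Conservation Laws}\label{sec:flex}
If $e$ varies by less than $\delta$ across a sensing ball, the reading may be constant. The closed loop then resembles a scalar conservation law whose flux is chosen by the designer. Such a flux can still reject perturbations, by steepening the error until its gradient becomes visible. We show that, for $d\geq2$, a small perturbation can prevent this steepening, uniformly over all fluxes with a given bound.

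We introduce the corners of a piecewise affine flux in successive rounds. The next lemma introduces one corner. For $0<\alpha<1$, let $g_\alpha$ be the tent function that vanishes outside $(0,1)$, equals $1$ at $\alpha$, and is affine on $[0,\alpha]$ and $[\alpha,1]$. It is essential that the estimates do not depend on $\alpha$.

\begin{lemma}[Insertion of a corner]\label{lem:corner}
Let $d\geq2$ and $\epsilon>0$. There is $K=K(d,\epsilon)\geq1$ with the following property. Let $\theta:\mathbb R^d\times[0,\infty)\to[0,1]$ be $1$-Lipschitz, let $0<\alpha<1$, and let $|\bb p|\leq2$. Then there are a $K$-Lipschitz function $\tilde\theta$ with values in $[0,1]$ and a measurable field $\bb z$ with $|\bb z|\leq\epsilon$ such that
\begin{equation}\label{eq:corner}
(\tilde\theta-\theta)_t+\nabla\cdot[\bb p\,g_\alpha(\tilde\theta)+\bb z]=0.
\end{equation}
Moreover, $\tilde\theta=\theta$ and $\bb z=0$ outside $O=\{0<\theta<1\}$.
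\end{lemma}

\begin{proof}
Replacing $(\theta,\alpha,\bb p)$ by $(1-\theta,1-\alpha,-\bb p)$ if necessary, we assume $\alpha\leq1/2$. After a rotation, $\bb p=|\bb p|\bb e_1$. Write $y=x_2$. We will rearrange $\theta$ into trapezoids along each line parallel to the $y$-axis, at each time. Let $D$ denote any first partial derivative other than $\partial_y$, including $\partial_t$. Fix
\[
0<\beta<\tfrac18,\quad\gamma=\tfrac{\beta}{8},\quad0<\lambda\leq\tfrac{\gamma}{100},\quad\Lambda=\tfrac1{\beta\lambda}.
\]
In this proof, $C$ depends only on $d$, and $C_\beta$ only on $d$ and $\beta$.

\emph{Step 1: a Whitney-type decomposition.} For $m\geq0$, set $T_m(y)=\clip(\mu(m)-\Lambda|y|)$, where
\[
\mu(m)=\begin{cases}\sqrt{\Lambda m},&\Lambda m\leq1,\\(1+\Lambda m)/2,&\Lambda m\geq1.\end{cases}
\]
Then $T_m$ increases with $m$, and $\int T_m\dd y=m$.

Choose functions $\chi_k:[0,1]\to[0,1]$, $k\geq0$, with Lipschitz constants at most $C2^k/\gamma$ and with $\sum_k\chi_k^2=1$ on $(0,1]$. We take $\chi_0$ supported in $[\gamma/2,1]$ and, for $k\geq1$, $\chi_k$ supported in $[\gamma2^{-k-1},\gamma2^{-k+1}]$.

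For each \emph{generation} $k\geq0$, tile the $y$-axis by half-open intervals $Q$ of length $|Q|=2^{-k}\lambda$. Let $c_Q$ be the center of $Q$, and let $Q^*$ be the concentric interval of twice the length. Put $\psi_Q=T_\lambda(\cdot-c_Q)$ if $k=0$, and $\psi_Q=1_Q$ if $k\geq1$. In each generation $\sum_Q\psi_Q=1$; for $k=0$ this is because $\psi_Q$ is the moving average of $1_Q$ over a length $\beta\lambda$. Define
\[
\omega_Q=\psi_Q\chi_k(\theta)^2,\qquad m_Q=\int\omega_Q\theta\dd y .
\]
Thus $\sum_Q\omega_Q=1$ where $\theta>0$.

On a given line and at a given time, call $Q$ \emph{active} if $m_Q>0$. Since $\theta$ is $1$-Lipschitz, an active $Q$ satisfies
\begin{equation}\label{eq:active}
\theta\geq\gamma2^{-k-2}\text{ on }Q^*,\quad\theta\leq3\gamma2^{-k}\text{ on }Q^*\text{ if }k\geq1.
\end{equation}
Hence two active intervals whose doubles meet differ by at most three generations, and each active $Q^*$ meets at most $C$ others.

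\emph{Step 2: definition and range of $\tilde\theta$.} Let $b_Q=0$ if $k\geq1$, and $b_Q=\clip((\theta(c_Q)-1+2\gamma)/\gamma)$ if $k=0$. Set
\begin{equation}
\tau_Q=(1-b_Q)T_{m_Q}(\cdot-c_Q)+b_Q\omega_Q\theta,\quad\tilde\theta=\sum_Q\tau_Q.
\end{equation}
Each $\tau_Q$ is supported in $Q^*$, has integral $m_Q$, and vanishes if $Q$ is not active. By \eqref{eq:active}, $\tilde\theta=0$ where $\theta=0$. If $Q$ is active and $b_Q<1$, then $\theta<1-\gamma/2$ on $Q^*$. Therefore
\begin{equation}\label{eq:top}
\tilde\theta=\theta\quad\text{where }\theta\geq1-\gamma/2 .
\end{equation}

We check that $\tilde\theta\leq1$. In generation zero, $m_Q\leq\lambda$ gives $\tau_Q\leq\psi_Q$. This settles the points where no other generation contributes. For $k\geq1$, we have $m_Q\leq\gamma2^{1-k}|Q|$, so $\mu(m_Q)\leq2^{-k-1}$ and $\tau_Q$ is supported inside $Q$. These generations together contribute at most $1/2$. At a point where one of them contributes, $\theta\leq3\gamma/2$. Every generation-zero interval whose double contains that point then has $b_Q=0$ and $m_Q\leq2\gamma\lambda$. Its term is at most $1/2$ and is supported inside $Q$. So $\tilde\theta\leq1$ there too.

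\emph{Step 3: regularity.} The map $u\mapsto\chi_k(u)\sqrt u$ has Lipschitz constant at most $C_\beta2^{k/2}$. Since $\sqrt{m_Q}$ is the $L^2(\psi_Q\dd y)$-norm of $\chi_k(\theta)\sqrt\theta$, we obtain
\[
|D\sqrt{m_Q}|\leq C_\beta2^{k/2}|Q|^{1/2}=C_\beta\sqrt\lambda .
\]
For $m\leq\lambda$, $\mu(m)$ is a $\beta^{-1/2}$-Lipschitz function of $\sqrt{\Lambda m}$. Hence $|D\mu(m_Q)|\leq C_\beta$. Also $|D(\omega_Q\theta)|+|Db_Q|\leq C_\beta$. It follows that $|D\tau_Q|\leq C_\beta$ and $|\partial_y\tau_Q|\leq C_\beta/\lambda$.

On $\{\theta>0\}$, the sum defining $\tilde\theta$ is locally finite and has at most $C$ nonzero terms at each point. Lemma~\ref{lem:level} gives
\begin{equation}\label{eq:reg}
|D\tilde\theta|\leq C_\beta,\qquad|\partial_y\tilde\theta|\leq C_\beta/\lambda
\end{equation}
on that set. Furthermore, $\tau_Q\leq2^{-k}$ and \eqref{eq:active} give $\tilde\theta\leq C_\beta\theta$. Thus $\tilde\theta$ is continuous at the zeros of $\theta$, and it is Lipschitz everywhere with the bounds \eqref{eq:reg}.

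\emph{Step 4: the time derivative.} Let
\[
Z_Q=\int_{-\infty}^y(\tau_Q-\omega_Q\theta)\dd y',\qquad Z=\sum_QZ_Q.
\]
The integrand has zero total integral. Hence $Z_Q$ is nonzero only on $Q^*$, and only if $Q$ is active and $b_Q<1$. Such points lie in $O$. Also $|Z_Q|+|\partial_tZ_Q|\leq C_\beta|Q|$. Therefore
\begin{equation}\label{eq:Z}
\tilde\theta-\theta=\partial_yZ,\qquad|Z_t|\leq C_\beta\lambda,
\end{equation}
and $Z_t=0$ almost everywhere outside $O$.

\emph{Step 5: the flux.} Put $g(u)=g_\alpha(u/(1-\gamma))$, a tent with its peak at $\alpha'=(1-\gamma)\alpha$. Since $u|g_\alpha'(u)|\leq2$, we have $|g-g_\alpha|\leq C\beta$. Moreover, $g(u)\leq2(1-u)$ on $[0,1]$, $g'=1/\alpha'$ on $(0,\alpha')$, and $|g'|\leq4$ elsewhere. We claim that every active $Q$ satisfies
\begin{align}
\int_{Q^*}g(\tilde\theta)\dd y&\leq C\beta|Q|,\label{eq:claim1}\\
|Q^*\cap\{0<\tilde\theta<\alpha'\}|&\leq C\alpha'\lambda.\label{eq:claim2}
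\end{align}
Consider the at most $C$ active intervals $Q'$ whose doubles meet $Q^*$.

Suppose first that all of them have $b_{Q'}=0$. On $Q^*$, $\tilde\theta$ is then a sum of trapezoids, and $g(\tilde\theta)=0$ unless one of them takes a value in $(0,1)$. Each does so on a set of length $2\min\{\mu(m_{Q'}),1\}/\Lambda\leq2\beta|Q'|$. This gives \eqref{eq:claim1}. If $0<\tilde\theta<\alpha'$, one of the trapezoids takes a value in $(0,\alpha')$. Each does so on a set of length at most $2\alpha'/\Lambda$. This gives \eqref{eq:claim2}.

Suppose instead that some $b_{Q'}>0$. Then $\theta\geq1-3\gamma$ on the doubles of all these intervals. They all belong to generation zero, and $m_{Q'}\geq(1-3\gamma)\lambda$. Consequently,
\[
0\leq\psi_{Q'}-\tau_{Q'}\leq\tfrac3{16},\qquad\int(\psi_{Q'}-\tau_{Q'})\dd y\leq3\gamma\lambda .
\]
On $Q^*$ we have $1-\tilde\theta=\sum(\psi_{Q'}-\tau_{Q'})$, so \eqref{eq:claim1} follows from $g(u)\leq2(1-u)$. At most two terms are nonzero at each point. Hence $\tilde\theta\geq5/8>\alpha'$, and the set in \eqref{eq:claim2} is empty. The claim is proved.

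Now define
\[
S_Q=\omega_Qg(\tilde\theta),\qquad\bar S_Q=\frac{1_Q}{|Q|}\int S_Q\dd y,
\]
and $Y_Q=\int_{-\infty}^y(S_Q-\bar S_Q)\dd y'$. If $S_Q$ is not identically zero on a line, then $Q$ is active and $\tilde\theta<1-\gamma$ somewhere on $Q^*$. By \eqref{eq:active}, \eqref{eq:top} and $2\lambda<\gamma/2$, the whole of $Q^*$ then lies in $O$. So $\bar S_Q$ and $Y_Q$ vanish outside $O$.

We have $|D\omega_Q|\leq C_\beta2^k$. Together with \eqref{eq:reg}, \eqref{eq:claim2} and Lemma~\ref{lem:level}, this yields
\[
|DY_Q|\leq2\int|DS_Q|\dd y\leq C_\beta(2^k|Q|+\lambda)\leq C_\beta\lambda .
\]
The series $Y=\sum_QY_Q$ converges uniformly and has at most $C$ nonzero terms at each point. Put $R=(g_\alpha-g)(\tilde\theta)+\sum_Q\bar S_Q$. Since $\sum_QS_Q=g(\tilde\theta)$, \eqref{eq:claim1} and Lemma~\ref{lem:level} give
\begin{equation}\label{eq:Y}
g_\alpha(\tilde\theta)=R+\partial_yY,\quad|R|\leq C\beta,\quad|Y_{x_1}|\leq C_\beta\lambda .
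\end{equation}

By \eqref{eq:Z} and \eqref{eq:Y}, equation \eqref{eq:corner} holds with
\[
\bb z=-\bb pR-(Z_t+|\bb p|Y_{x_1})\,\bb e_2 .
\]
After modification on a null set, this field vanishes outside $O$ and satisfies $|\bb z|\leq C\beta+C_\beta\lambda$. Choosing first $\beta$ and then $\lambda$ small completes the proof.
\end{proof}

Let $B_\pm$ be the closed balls of radius $1/4$ centered at $\pm\bb e_1/2$. Fix a smooth function $\phi_0$, compactly supported in the open unit ball, that equals $1$ near $B_+$ and $0$ near $B_-$.

\begin{theorem}[Uniform suppression of steepening]\label{th:flex}
Let $d\geq2$ and $0<\eta<1$. There is $M=M(d,\eta)$ such that the following holds for every Lipschitz map $\bb G:[-1,1]\to\mathbb R^d$ with $|\bb G|\leq1$. There are a Lipschitz function $s:\mathbb R^d\times[0,\infty)\to[-1,1]$ and a measurable field $\bb w$, both vanishing for $|\x|\geq1$, such that
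\begin{gather}
s_t+\nabla\cdot[\bb G(s)+\bb w]=0,\qquad s(\cdot,0)=0,\label{eq:scl}\\
|\bb w|\leq\eta,\qquad|\nabla s|\leq M,\\
\int s(\x,t)\phi_0(\x)\dd\x\geq1/M\quad\text{for all }t\geq1.\label{eq:mass}
\end{gather}
Moreover, $|s_t|\leq M(1+L_G)$, where $L_G$ is the Lipschitz constant of $\bb G$.
\end{theorem}

\begin{proof}
\emph{Step 1: rounding.} Fix a finite $\eta/8$-net $\mathcal N$ of the closed unit ball, contained in that ball. Let $n=\lceil8(1+L_G)/\eta\rceil$. Give each grid point $i/n\in[-1,1]$ a \emph{label} in $\mathcal N$ within $\eta/8$ of $\bb G(i/n)$.

Let $\mathcal P$ be a set of grid points containing $-1,0,1$. We call its elements \emph{nodes}, and the open intervals between consecutive nodes \emph{bands}. Let $\bb G_{\mathcal P}$ be the piecewise affine interpolant of the labels of the nodes. For the full grid, the interpolant $\hat{\bb G}$ satisfies $|\hat{\bb G}-\bb G|\leq\eta/4$.

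We call $(s,\bb w)$ a \emph{$(\mathcal P,A)$-solution} if it solves \eqref{eq:scl} with flux $\bb G_{\mathcal P}$, the function $s$ is Lipschitz with values in $[-1,1]$, and, for every band $I$,
\begin{equation}\label{eq:inv}
|\nabla s|\leq A,\quad|s_t|\leq A/|I|\quad\text{a.e. on }\{s\in I\}.
\end{equation}
This property survives the addition of nodes that leave $\bb G_{\mathcal P}$ unchanged.

\emph{Step 2: the initial solution.} Take $\mathcal P_0=\{-1,0,1\}$ and $\kappa=\eta/12$. Let $\zeta$ be a nonzero smooth function supported in $B_+$, with $0\leq\zeta\leq1$. The field $\bb Z_0=-\bb e_1\int_0^1\zeta(\x+u\bb e_1)\dd u$ is supported in the unit ball, and $\nabla\cdot\bb Z_0=\zeta(\x)-\zeta(\x+\bb e_1)$. Set
\begin{align*}
s^0&=\kappa\min\{t,1\}\,\nabla\cdot\bb Z_0,\\
\bb w^0&=-\kappa1_{\{t<1\}}\bb Z_0-\bb G_{\mathcal P_0}(s^0)+\bb G_{\mathcal P_0}(0).
\end{align*}
This is a $(\mathcal P_0,A_0)$-solution, with $A_0$ depending only on $d$. Since $\bb G_{\mathcal P_0}$ is $2$-Lipschitz, $|\bb w^0|\leq3\kappa=\eta/4$.

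\emph{Step 3: one round.} Let $\epsilon=\eta/(8|\mathcal N|)$, and take $K$ from Lemma~\ref{lem:corner}. Suppose that $\mathcal P'$ adds at most one node to each band of $\mathcal P$. We turn a $(\mathcal P,A)$-solution into a $(\mathcal P',12KA)$-solution. The field $\bb w$ will change by at most $\epsilon$, and nothing will change where $s\in\mathcal P$.

Consider a band $I=(b,b+a)$ that receives a node. Let $\bb v_I$ be the slope of $\bb G_{\mathcal P}$ on $I$, so that $|\bb v_I|\leq2/a$. For $u\in I$,
\[
\bb G_{\mathcal P'}(u)=\bb G_{\mathcal P}(u)+\bb p_I\,g_{\alpha_I}((u-b)/a),\qquad|\bb p_I|\leq2.
\]
Let $\theta_I=\clip((s-b)/a)$ and $r=a/(4A)$. Pass to the moving coordinates
\[
\x'=(\x-\bb v_It)/r,\qquad t'=t/(ar).
\]
By \eqref{eq:inv}, $|\nabla_{\x'}\theta_I|\leq1/4$ and $|\partial_{t'}\theta_I|\leq3/4$, so Lemma~\ref{lem:corner} applies. In the original coordinates, it gives
\begin{multline}\label{eq:band}
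a(\partial_t+\bb v_I\cdot\nabla)(\tilde\theta_I-\theta_I)\\
+\nabla\cdot[\bb p_Ig_{\alpha_I}(\tilde\theta_I)+\bb z_I]=0 .
\end{multline}
Summing over the bands that receive a node, define
\[
\tilde s=s+\sum_I|I|(\tilde\theta_I-\theta_I),\qquad\tilde{\bb w}=\bb w+\sum_I\bb z_I .
\]
The changes take place on the disjoint sets $\{s\in I\}$, and $\tilde s\in\bar I$ on each of them. Thus $|\tilde{\bb w}-\bb w|\leq\epsilon$, and
\[
\bb G_{\mathcal P'}(\tilde s)-\bb G_{\mathcal P}(s)=\sum_I\big[|I|\bb v_I(\tilde\theta_I-\theta_I)+\bb p_Ig_{\alpha_I}(\tilde\theta_I)\big].
\]
Adding the identities \eqref{eq:band} to the equation for $s$ gives the equation for $\tilde s$. On $\{s\in I\}$ we have
\[
|\nabla\tilde s|\leq aK/r=4KA,\qquad|\tilde s_t|\leq3K/r=12KA/a .
\]
A new band $I'\subset I$ satisfies $\{\tilde s\in I'\}\subset\{s\in I\}$ and $|I'|\leq a$. Hence \eqref{eq:inv} holds with $12KA$ in place of $A$.

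\emph{Step 4: the number of rounds.} In each band that contains grid points, choose one of their labels. Insert the first and the last grid point of the band with this label, using at most two rounds. Between these two nodes the interpolant is constant. All other grid points of the band with this label can therefore be inserted without changing the interpolant. None of the resulting bands contains that label.

All bands are treated in parallel, and each repetition removes a label from every band that still has one. We thus reach the full grid in at most $2|\mathcal N|$ rounds, \emph{independently of $n$}. The resulting solution $(s,\hat{\bb w})$ has flux $\hat{\bb G}$, with $|\hat{\bb w}|\leq\eta/2$ and $A=A_0(12K)^{2|\mathcal N|}$. In particular, $|s_t|\leq An$.

\emph{Step 5: conclusion.} Put
\[
\bb w=\hat{\bb w}+(\hat{\bb G}-\bb G)(s)-(\hat{\bb G}-\bb G)(0).
\]
Then \eqref{eq:scl} holds and $|\bb w|\leq\eta$. Since $0$ was always a node, $s=0$ and $\bb w=\bb w^0$ wherever $s^0=0$. This includes the region $|\x|\geq1$ and the support of $\nabla\phi_0$. Testing \eqref{eq:scl} against $\phi_0$ gives $\int s\phi_0\dd\x=\kappa\min\{t,1\}\int\zeta\dd\x$. All the claims follow for $M$ large enough.
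\end{proof}

\section{The Cost of Limited Sensing}\label{sec:lower}
We now apply Theorem~\ref{th:flex} to the response of a law to constant readings.

\begin{theorem}[Lower bound for all static local laws]\label{th:lower}
Let $d\geq2$. For every static local law and every
\begin{equation}\label{eq:eps}
0<\varepsilon\leq c\min\{1,\delta/\Delta\},
\end{equation}
the continuum model has a trajectory such that
\begin{equation}\label{eq:lower}
\|e(\cdot,t)\|_{\mathcal W}\geq c\,\varepsilon\quad\text{for all }t\geq C\varepsilon .
\end{equation}
Along it, $\rho$ is Lipschitz, $\rho\geq\rho_-/2$, and
\begin{equation}\label{eq:div}
\|\nabla e\|_\infty\leq C\varepsilon,\qquad\|\nabla\cdot\bb W\|_\infty\leq C(1+\varepsilon/\delta).
\end{equation}
For every static local law on a mesh with $h\leq\min\{\Delta,h_0\}$, model \eqref{eq:mesh} also has a trajectory satisfying \eqref{eq:lower}. If $d=1$, the same conclusions hold for $0<\varepsilon\leq c\delta$.
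\end{theorem}

\begin{proof}
\emph{Continuum model.} Let $\tilde{\bb F}(\x,\cdot)$ be the piecewise affine interpolant of $\bb F(\x,\cdot)$ at the multiples of $\delta/2$. Set $u_0=\sqrt d\,\bar U$ and $\bb G(s)=-\tilde{\bb F}(0,\varepsilon s)/u_0$. Then $|\bb G|\leq1$ and $L_G\leq4\varepsilon/\delta$.

Let $\eta,r\in(0,1)$, to be fixed below, and take $(s,\bb w)$ from Theorem~\ref{th:flex}. Evaluating both at $(\x/r,\rd(0)u_0t/(\varepsilon r))$, define
\begin{gather*}
e=\varepsilon s,\qquad\rho=\rd-e,\qquad\bb U=\tilde{\bb F}(\x,e),\\
\begin{split}
\bb j={}&\rd[\Vd+\bb F(\x,0)]\\&+\rd(0)[\tilde{\bb F}(0,e)-\bb F(0,0)-u_0\bb w].
\end{split}
\end{gather*}
By (A2) and \eqref{eq:scl}, $e_t=\nabla\cdot\bb j$. For $\varepsilon\leq\rho_-/2$, equation \eqref{eq:pde} therefore holds with $\bb W=\bb j/\rho-\bb V-\bb U$. Explicitly,
\begin{multline*}
\rho\bb W=e[\Vd+\bb F(\x,0)]+\rho\,(\bb f*e)-\rd(0)u_0\bb w\\
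+\rd(0)[\tilde{\bb F}(0,e)-\bb F(0,0)]-\rho[\tilde{\bb F}(\x,e)-\bb F(\x,0)].
\end{multline*}
The second line vanishes for $|\x|\geq r$. By (A1), it is of order $r+\varepsilon$ for $|\x|<r$. Hence $|\bb W|\leq C_1(\varepsilon+r+\eta)$, where $C_1$ does not depend on $r$ or $\eta$. Fix $r$ and $\eta$, and bound $\varepsilon$, so that $|\bb W|\leq\bar W/2$. This fixes $M$ independently of the law.

We now have $|\nabla e|\leq\varepsilon M/r$. If $c$ in \eqref{eq:eps} is small, $e$ varies by at most $\delta/2$ over any distance up to $(1+4\sqrt d)\Delta$. The two multiples of $\delta/2$ adjacent to $e(\x,t)$ are then both constant readings at $(\x,t)$. Since $\bb U$ is a convex combination of the responses to them, \eqref{eq:loop} holds.

Testing $e$ against $\phi_0(\x/r)$ and using \eqref{eq:mass} gives \eqref{eq:lower}. Finally, $|e_t|+|\nabla\bb U|\leq C(1+\varepsilon/\delta)$, while $\nabla\rho$ and $\nabla\bb V$ are bounded by $C$. The identity $\nabla\cdot(\rho\bb W)=e_t-\nabla\cdot[\rho(\bb V+\bb U)]$ gives \eqref{eq:div}.

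\emph{Mesh model.} Perform the same construction with the field $\bb F$ of the mesh law. Convolve $e$ and $\bb j$ with the normalized indicator of a centered cube of side $h$. Let $e_a$ be the cell averages, and $j_\sigma$ the normal face averages, of the resulting functions. Then $\dot e=\nabla_h\cdot j$ holds exactly, and $j_\sigma$ is a weighted average of $j_i$ over points within $\sqrt d\,h$ of $\x_\sigma$.

Let $U_\sigma$ be the same weighted average of $\tilde F_i(\x_\sigma,e(\x,t))$. It is admissible by the oscillation bound above, because $h\leq\Delta$. Set $v_\sigma=j_\sigma/\rho_a$ if $j_\sigma\geq0$, and $v_\sigma=j_\sigma/\rho_b$ otherwise. Then \eqref{eq:mesh} holds with $W_\sigma=v_\sigma-V_\sigma-U_\sigma$.

At the points being averaged, the quantities $\rho-\rho_a$, $\rho-\rho_b$, $V_i-V_\sigma$ and $\tilde{\bb F}(\x,e)-\tilde{\bb F}(\x_\sigma,e)$ are all of order $h+\varepsilon$. Hence $|W_\sigma|\leq\bar W/2+C(h+\varepsilon)\leq\bar W$ for $h_0$ and $c$ small. Averaging changes $\|e\|_{\mathcal W}$ by at most $Ch\varepsilon$, so \eqref{eq:lower} persists.

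\emph{The case $d=1$.} If $|e|\leq\delta$, zero is a reading. Repeat the argument with $\tilde{\bb F}(\x,s)=\bb F(\x,0)$. The flux $\bb G$ is then constant, and Step~2 of the proof of Theorem~\ref{th:flex} alone supplies $(s,\bb w)$.
\end{proof}

\begin{remark}
The perturbation depends on the law, but the sensor need not. Consider the dithered quantizer $\hat e=\frac\delta2\lfloor2e/\delta+\vartheta\rfloor$, where the offset $\vartheta$ is uniformly distributed on $[0,1)$ across agents. Along the trajectory above, its output is constant on the sensing ball except with probability at most $C\varepsilon\Delta/\delta$. For a measurable law, the mean command thus differs from $\tilde{\bb F}(\x,e)$ by at most $C\varepsilon\Delta/\delta$. For $c$ small, $\bb W$ absorbs this difference. So \eqref{eq:lower} holds for this fixed sensor, although the bound on $\nabla\cdot\bb W$ may be lost.
\end{remark}

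\begin{remark}
The perturbations in \cite{source} also satisfy $\|\nabla\cdot\bb W\|_\infty\leq\widehat W$. If $d\geq2$ and $\widehat W\geq2C$, with $C$ as in \eqref{eq:div}, Theorem~\ref{th:lower} gives the continuum lower bound $c\min\{1,\delta/\Delta,\delta\widehat W\}$ within that class.
\end{remark}

\section{Control Laws Attaining the Bounds}\label{sec:upper}
This section concerns the mesh model. Let $\bar V=\max_i\|f_i\|_\infty\int_\Omega\rd\dd\x$, which bounds all interaction velocities. We assume the control authority
\begin{equation}\label{eq:authority}
J:=(\bar U-\bar V)\rho_->(\bar W+2\bar V)\rho_+ .
\end{equation}
For noninteracting agents and a uniform target, this is just $\bar U>\bar W$. Our laws have the form
\begin{equation}\label{eq:form}
U_\sigma=-V^{\mathrm d}_i(\x_\sigma)+J\xi_\sigma/\rd(\x_\sigma),\qquad|\xi_\sigma|\leq1,
\end{equation}
so that $|U_\sigma|\leq\bar U$. Their responses to constant readings will be $-\Vd$ or, on the ring, $-V^{\mathrm d}\pm J/\rd$. These fields satisfy (A2), and we take $L$ large enough that they satisfy (A1).

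By \eqref{eq:authority}, there are $\nu\in[1/2,1)$ and $e_0,h_0>0$ such that
\begin{equation}\label{eq:flux}
|j_\sigma-J\xi_\sigma|\leq\nu J\quad\text{if }\|e\|_\infty\leq e_0\text{ and }h\leq h_0.
\end{equation}

\subsection{A screened Poisson law}
We replace the Poisson problem of \cite{source} by a screened one, whose kernel can be truncated. Lattice convolutions and sums of kernels use counting measure. Let $\ell=\kappa\Delta$, with $0<\kappa\leq1$, and let $\Gamma$ be the kernel of $(I-\ell^2\nabla_h^2)^{-1}$. Fix a smooth function $0\leq\chi\leq1$, supported in $|\x|\leq1/2$, with $\chi(0)=1$. Set $\hat\Gamma=\chi(\cdot/\Delta)\Gamma$ and
\begin{equation}\label{eq:screened}
\xi_\sigma=\sgn\big(\nabla_h(\hat\Gamma*\hat e)\big)_\sigma,\qquad\sgn0=0 .
\end{equation}
This law uses only cells within distance $\Delta$ of $\x_\sigma$.

\begin{lemma}[Truncation]\label{lem:trunc}
We have $\sum|\nabla_h\hat\Gamma|\leq C_d/\ell$. Moreover, $(I-\ell^2\nabla_h^2)\hat\Gamma=1_{\{0\}}+R$ with $\sum|R|\leq C_d\kappa$.
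\end{lemma}
\begin{proof}
Write $\Gamma=\int_0^\infty\mathrm e^{-t}p_{\ell^2t}\dd t$, where $p_t$ is the lattice heat kernel. Thus $\Gamma\geq0$ and $\sum\Gamma=1$. Under $p_t$, the coordinates are independent, and each is $h$ times a difference of independent Poisson variables of mean $t/h^2$, modulo $2\pi$. The Poisson weights are unimodal and at most $C_dh/\sqrt t$. Hence $\sum|\nabla_hp_t|\leq C_d/\sqrt t$ and $\sum|\nabla_h\Gamma|\leq C_d/\ell$. The discrete product rule gives the first claim, and also
\[
\sum|R|\leq C_d\ell^2\Big(\Delta^{-1}\sum|\nabla_h\Gamma|+\Delta^{-2}\Big)\leq C_d\kappa .
\]
\end{proof}

\begin{theorem}[Matching upper bound]\label{th:upper}
Assume \eqref{eq:authority} and $h\leq\min\{\Delta,h_0\}$. Suppose that either $\Delta=h$ or $\delta\leq ch^{d+1}$. For a suitable constant $\kappa$, every trajectory of \eqref{eq:mesh} under \eqref{eq:form} and \eqref{eq:screened} satisfies
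\begin{equation}\label{eq:upper}
\frac1T\int_0^T\|e\|_{\mathcal W}\dd t\leq C\frac\delta\Delta\quad\text{for all }T>0.
\end{equation}
\end{theorem}

\begin{proof}
\emph{The case $\delta\leq ch^{d+1}$.} Let $\varphi=\Gamma*e$, which has zero mean. Consider the Lyapunov function
\[
E=\tfrac12\langle e,\varphi\rangle=\tfrac12\|\varphi\|_2^2+\tfrac{\ell^2}2\|\nabla_h\varphi\|_2^2 .
\]
By Lemma~\ref{lem:trunc}, $\hat\Gamma*e=\varphi+R*\varphi$. The argument of the sign in \eqref{eq:screened} therefore differs from $\nabla_h\varphi$ by at most $|R*\nabla_h\varphi|+C_d\delta/\ell$. Since $u\sgn u'\geq|u|-2|u-u'|$, on every face
\[
\xi\,\nabla_h\varphi\geq|\nabla_h\varphi|-2|R*\nabla_h\varphi|-C_d\delta/\ell .
\]
This inequality is preserved by averaging over readings. While $\|e\|_\infty\leq e_0$, \eqref{eq:flux} gives
\[
\dot E=-\langle j,\nabla_h\varphi\rangle\leq-J(1-\nu-C_d\kappa)\|\nabla_h\varphi\|_1+C\delta/\ell .
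\]
Fixing $\kappa$ small, we obtain
\begin{equation}\label{eq:lyap}
\dot E\leq-c\|\nabla_h\varphi\|_1+C\delta/\Delta .
\end{equation}

By Lemma~\ref{lem:poincare}, $E\leq C\|\nabla_h\varphi\|_2^2\leq Ch^{-d}\|\nabla_h\varphi\|_1^2$. Since $E(0)=0$, \eqref{eq:lyap} implies $E\leq Ch^{-d}(\delta/\Delta)^2$. Hence
\[
\|e\|_\infty^2\leq h^{-d}\|e\|_2^2\leq Ch^{-d}(\Delta/h)^2E\leq C\delta^2h^{-2d-2}.
\]
If $\delta/h^{d+1}$ is small enough, $\|e\|_\infty$ never reaches $e_0$, and \eqref{eq:lyap} holds for all time. Finally, $e=\varphi-\ell^2\nabla_h^2\varphi$ and Lemma~\ref{lem:poincare} give $\|e\|_{\mathcal W}\leq C\|\nabla_h\varphi\|_1$. Integrating \eqref{eq:lyap} proves \eqref{eq:upper}.

\emph{The case $\Delta=h$.} The law reduces to $\xi_\sigma=\sgn(\hat e_b-\hat e_a)$. Let $r=(\rho_--e)^+$, so that $0\leq r\leq\rho$. If $e_b-e_a>2\delta$, then $\xi_\sigma=1$, and $v_\sigma\geq c$ by \eqref{eq:authority}. Thus
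\[
j_\sigma(e_b-e_a)\geq cr_a(e_b-e_a)\geq\tfrac c2|r_a^2-r_b^2| .
\]
The case $e_a-e_b>2\delta$ is symmetric. On the remaining faces, $|j_\sigma(e_b-e_a)|+|r_a^2-r_b^2|\leq C\delta(\rho_a+\rho_b)$. Conservation of mass now yields
\[
\tfrac12(\|e\|_2^2)_t\leq-c\|\nabla_h(r^2)\|_1+C\delta/h .
\]
The mean $m$ of $r^2$ is at least $\rho_-^2$, because $e$ has zero mean. Where $e>0$, we have
\[
m-r^2\geq\rho_-\min\{e,\rho_-\}\geq(\rho_-^2/\rho_+)\,e .
\]
Hence $\|e\|_1=2\|e^+\|_1\leq C\|\nabla_h(r^2)\|_1$ by Lemma~\ref{lem:poincare}. Integration in time proves \eqref{eq:upper}.
\end{proof}

\subsection{The ring}
The construction of Section~\ref{sec:flex} needs a second space direction, and its conclusion fails without one. On the ring, the total mass that has crossed a face plays the role of a clock, and the density error is the skew between neighboring clocks. We use the fast and slow conditions of \cite{llw,kllo}.

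For a face with left cell $a$ and right cell $b$, write $A(u)=\max\{u_b,-u_a\}$ and $B(u)=\max\{-u_b,u_a\}$. Set $\xi_\sigma=1$ if, for some integer $k\geq0$,
\begin{equation}\label{eq:gcs}
A(\hat e)\geq(8k+2)\delta\quad\text{and}\quad B(\hat e)\leq(8k+6)\delta,
\end{equation}
and set $\xi_\sigma=-1$ otherwise.

\begin{theorem}[Nearest-neighbor control on the ring]\label{th:ring}
Let $d=1$. Assume \eqref{eq:authority}, $h\leq h_0$ and $\delta\log(1/h)\leq c$. Under \eqref{eq:form} and \eqref{eq:gcs}, every trajectory of \eqref{eq:mesh} satisfies, at all times,
\begin{equation}
\|e\|_{\mathcal W}\leq C\delta,\qquad\|e\|_\infty\leq C\delta\log(1/h).
\end{equation}
\end{theorem}

\begin{proof}
For every reading and every integer $k\geq0$, the rule gives
\begin{align}
B(e)\leq(8k+4)\delta\leq A(e)&\ \Rightarrow\ \xi_\sigma=1,\label{eq:fast}\\
A(e)\leq8k\delta\leq B(e)&\ \Rightarrow\ \xi_\sigma=-1.\label{eq:slow}
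\end{align}
Let $H_\sigma(t)=\int_0^tj_\sigma\dd t'$, so that $e=\nabla_h\cdot H$. Then $hA(e)$ and $hB(e)$ are the maxima of $H_{\sigma'}-H_\sigma$ and of $H_\sigma-H_{\sigma'}$, respectively, over the two neighboring faces $\sigma'$. Work on an interval $[0,t^*]$ on which $\|e\|_\infty\leq e_0$, and put
\[
\Psi_k=\max_{t\leq t^*}\max_{\sigma,\sigma'}\{H_\sigma-H_{\sigma'}-8k\delta\dist(\sigma,\sigma')\}.
\]
We claim that $\Psi_{k+1}\leq\nu\Psi_k$.

Fix a face $\sigma'$ and a time $t_1\leq t^*$. Let $T=\Psi_k/(2J)$, and define
\[
\overline H=\max_\sigma\{H_\sigma-8(k+1)\delta\dist(\sigma,\sigma')\}.
\]
We must show that $g=\overline H-H_{\sigma'}\geq0$ satisfies $g(t_1)\leq2\nu JT$. While $g>0$, every maximizer differs from $\sigma'$. Comparison with its two neighbors shows that it satisfies \eqref{eq:slow} at level $k+1$. By \eqref{eq:flux}, $\overline H$ then decreases at rate at least $(1-\nu)J$, and $\dot g\leq2\nu J$. This proves the bound if $g$ vanishes at some time in $[t_1-T,t_1]$, and in particular if $t_1\leq T$.

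Otherwise, let $t_0=t_1-T$, and let $\sigma_0$ be a maximizer at $t_0$. Write $H_0=H_{\sigma_0}(t_0)$ and $D_0=\dist(\sigma_0,\sigma')$. Then
\begin{equation}\label{eq:upenv}
\overline H(t_1)\leq H_0-8(k+1)\delta D_0-(1-\nu)JT .
\end{equation}
Consider
\[
\underline H=\min_\sigma\{H_\sigma+(8k+4)\delta\dist(\sigma,\sigma_0)\}.
\]
By the definition of $\Psi_k$, $\underline H(t_0)\geq H_0-2JT$. While $\underline H<H_{\sigma_0}$, every minimizer satisfies \eqref{eq:fast}, so $\underline H$ increases at rate at least $(1-\nu)J$. If this is so throughout $[t_0,t_1]$, then
\[
\underline H(t_1)\geq H_0-(1+\nu)JT .
\]
The same bound holds if $\underline H=H_{\sigma_0}$ at some time in this interval, because no $H_\sigma$ decreases faster than $(1+\nu)J$. Now $H_{\sigma'}\geq\underline H-(8k+4)\delta D_0$. Together with \eqref{eq:upenv}, this gives $g(t_1)\leq2\nu JT$ and proves the claim.

Since $\Psi_0\leq\Psi_1+8\pi\delta$, we obtain $\Psi_0\leq8\pi\delta/(1-\nu)$. Summation by parts gives $\|e\|_{\mathcal W}\leq C\Psi_0\leq C\delta$. Considering adjacent faces gives $\|e\|_\infty\leq8k\delta+\nu^k\Psi_0/h$ for every $k$. The choice $k=\lceil\log h/\log\nu\rceil$ yields the second bound. For $c$ small, this bound is below $e_0$, so both estimates extend to all times.
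\end{proof}

Theorems~\ref{th:lower}--\ref{th:ring}, with the trivial bound $\|e\|_{\mathcal W}\leq C$, determine the order of \eqref{eq:minimax} in the following regimes.

\begin{corollary}[Minimax error]
Assume \eqref{eq:authority}, let $L$ be as in this section, and let $h\leq\min\{\Delta,h_0\}$. If $d=1$ and $\delta\log(1/h)\leq c$, then
\[
c\,\delta\leq\mathcal E_h(\delta,\Delta)\leq C\delta .
\]
If $d\geq2$, and either $\Delta=h$ or $\delta\leq ch^{d+1}$, then
\[
c\min\{1,\delta/\Delta\}\leq\mathcal E_h(\delta,\Delta)\leq C\min\{1,\delta/\Delta\}.
\]
\end{corollary}

For example, let $\delta=\Delta=h\to0$, so that sensing becomes both exact and local. The minimax error tends to zero on the ring, and stays bounded away from zero in every higher dimension.

\section{Conclusions}
With bounded speeds and imperfect readings, the robustness of density control depends on the dimension. For $d\geq2$, a bounded perturbation can make every static local law amplify the measurement error by a factor of order $1/\Delta$, up to an error of order one. On the mesh, in the regimes stated above, this factor is optimal, and it can be avoided on the ring. Improving on it in higher dimensions requires leaving the class of Definition~\ref{def:law}, for instance through memory, communication, explicit time dependence or finely resolved absolute position.

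The results are macroscopic and do not treat a finite number of agents. The constant in the lower bound deteriorates very quickly as $\bar W/\bar U\to0$, and we have not determined its true size. For $\Delta>h$, we proved the matching upper bound only when $\delta\leq ch^{d+1}$, a condition used solely to keep the density near the target.

\end{document}
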